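# Optimal Model Scaling Laws of Deep Operator Networks: Depth, Stacking and the Output Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider operators whose inputs lie in a $b$-dimensional space and whose outputs are Lipschitz functions of $d$ variables. Liu, Zhang, Liao and Schaeffer proved that if such an operator is Lipschitz from $L^2$ to $L^\infty$, then a Deep Operator Network (DeepONet) with about $\varepsilon^{-(b+d)}$ parameters approximates it uniformly to accuracy $\varepsilon$. We determine how far both the conclusion and the hypothesis can be improved. In their stacked architecture, where each branch and trunk function has its own network, the optimal size is $\Theta(\varepsilon^{-\min\{b,d\}-\max\{b,d\}/2})$. The exponent $b+d$ is optimal at logarithmic depth, while deep networks with shared hidden layers have exponent $(b+d)/2$. More generally, for operators that are Lipschitz from $L^2$ to $L^p$, $2\le p\le\infty$, we find the optimal size up to logarithmic factors for every depth from logarithmic upward and every amount of sharing. The exponent has phase transitions at $p=b/2$, $b$ or $2b$, depending on the architecture. For $p<b$, stacked DeepONets with nodal trunk functions are polynomially suboptimal. Our constructions use random Walsh functions and hashing instead.

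**Key words:** deep operator learning, neural scaling law, lower bounds, approximation theory

## 1 Introduction

A model scaling law describes how the error of a neural network decays with its number of parameters (Kaplan et al., 2020). In operator learning, such laws have mostly been analyzed for the architecture of Chen and Chen (1995) and its deep version, DeepONet (Lu et al., 2021). This architecture sums products of branch functions of the input and trunk functions of the query point. These functions can come from separate networks (*stacked*) or share their hidden layers (*unstacked*).

For general Lipschitz operators on infinite-dimensional input sets, ReLU networks obey no power law. Lower bounds in this direction appear in Mhaskar and Hahm (1997), Lanthaler and Stuart (2023), Lanthaler (2024) and Weihs and Schaeffer (2026). Liu et al. (2024) recover a power law when the inputs lie in a $b$-dimensional space and the outputs are Lipschitz on a $d$-dimensional cube. Their stacked DeepONets of size $N_\#$ have uniform error $N_\#^{-1/(b+d)}$, up to logarithms. They leave optimality open, and they note that their construction needs the operator to be Lipschitz into $L^\infty$.

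Several related results are known. Lanthaler et al. (2022) bound the error from below in terms of the number of trunk functions. Liu and Shen (2026) give matching parameter bounds at fixed depth when both inputs and outputs factor through fixed finite-dimensional spaces. Yan et al. (2026) prove power-law upper bounds for transformers under an $L^2$-to-$L^2$ condition, with the error measured in $L^2$. Dittrich et al. (2026) show a benefit of shared representations for certain orthogonal families of targets. For a single ReLU network and a Lipschitz function of $\nu$ variables, Yarotsky (2018) shows that the optimal size is $\varepsilon^{-\nu/2}$. None of these results determines the optimal size of a DeepONet in the setting of Liu et al. (2024).

We determine this size for operators that are Lipschitz from $L^2$ to $L^p$. The results are listed below and in Table 1.

1. For $p=\infty$ and the stacked architecture, the optimal error is $N_\#^{-1/(\min\{b,d\}+\max\{b,d\}/2)}$, up to constants. The lower bound also holds in mean square.
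2. For $2\le p\le\infty$, one formula gives the optimal size, up to logarithms, as a function of the depth and the amount of sharing. One fixed operator attains it at all accuracies and for all of these architectures.
3. We find the optimal number of trunk functions up to logarithms, and we show that nodal trunk functions are suboptimal for stacked DeepONets when $p<b$.

| Architecture | Range | Optimal exponent $\gamma$ |
|---|---|---|
| Logarithmic depth, any sharing | $2\le p\le\infty$ | $b+d\max\{1,b/p\}$ |
| Any depth, unstacked | $2\le p\le\infty$ | $\frac12\big(b+d\max\{1,b/p\}\big)$ |
| Any depth, stacked | $2\le p\le b/2$ | $\frac{b(p+d)}{2p}$ |
| Any depth, stacked | $b/2<p<2b$ and $b<d$ | $\frac{3b(p+d)}{2(p+b)}$ |
| Any depth, stacked | otherwise, including $p=\infty$ | $\min\{b,d\}+\frac12\max\{b,d\}$ |

*Table 1: Uniform accuracy $\varepsilon$ requires, and is attained with, $\varepsilon^{-\gamma}$ parameters up to logarithms. Liu et al. (2024) proved the upper bound in the first row for $p=\infty$.*

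Section 2 collects known tools and Section 3 defines the problem. Section 4 states the results, Section 5 proves them, and Section 6 concludes. The two main lemmas are proved in the appendix.

## 2 Preliminary

### 2.1 Neural Network

A ReLU network of depth $L$ is a composition of $L$ affine maps, with $\mathrm{ReLU}(t)=t_+$ applied between consecutive maps. Its *size* is the number of nonzero weights and biases. Under composition, and under parallelization at equal depth, sizes add up to a constant factor. Carrying one number through one layer costs $O(1)$ parameters. So do $|t|$, the minimum of two numbers, and $\operatorname{sat}(t)=\min\{1,t_+\}$.

**Lemma 1** (Yarotsky, 2017, Proposition 3, iterated; Yarotsky, 2018, Section 4.2 and Theorem 2). *Fix $\nu\ge1$ and let $0<\eta<1/2$.*

*(i) A network of size and depth $O(\log\eta^{-1})$, with weights bounded by a power of $\eta^{-1}$, approximates $x_1\cdots x_\nu$ within $\eta$ on $[0,1]^\nu$.*

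*(ii) Some fixed network computes a nonnegative function supported in $[-1,1]^\nu$ whose integer translates sum to one.*

*(iii) Every 1-Lipschitz function on $[0,1]^\nu$ is uniformly within $\eta$ of a network of size $O(\eta^{-\nu/2})$.*

### 2.2 Grids and Interpolation

Let $\Gamma_j^\nu=2^{-j}\{0,\dots,2^j\}^\nu$. The hat functions
$$\psi_{j,v}(x)=\prod_{i=1}^\nu(1-2^j|x_i-v_i|)_+,\qquad v\in\Gamma^\nu_j,$$
form a partition of unity on $[0,1]^\nu$, and their spans increase with $j$. We write $I_jf=\sum_vf(v)\psi_{j,v}$.

### 2.3 Patterns of Polynomials

The *pattern* of a real vector records which of its entries are positive.

**Lemma 2** (Warren, 1968, Theorem 2). *Let $P_1,\dots,P_M$ be real polynomials of degree at most $\Delta\ge1$ in $n$ variables, where $1\le n\le M$. The complement of the union of their zero sets has at most $2(4e\Delta M/n)^n$ connected components.*

The same bound holds for the number of patterns of $(P_1,\dots,P_M)$. To see this, choose one point for each pattern and subtract a small positive constant from every $P_i$. The chosen points then lie in different components.

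### 2.4 Notation

Throughout, $\lambda=\log(1/\varepsilon)$. The constants $c,C$, and those in $O$, $\lesssim$ and $\asymp$, may depend on the data in Assumptions 1 and 2. They do not depend on $\varepsilon$, the operator or the architecture. The symbol $\widetilde O$ also hides a factor $\lambda^C$. We set $1/\infty=0$ and $\|G\|_{\infty,\infty}=\sup_{u,y}|G(u)(y)|$.

## 3 Problem Setup and Deep Operator Learning

Let $U$ be a set of functions on $\Omega_U$, observed at fixed sensors through $\mathbf u=(u(x_1),\dots,u(x_{n_x}))$. The operator $G$ maps $U$ to functions on $\Omega_V=[0,1]^d$. A DeepONet is a map
$$G_{\rm NN}(\mathbf u)(y)=\mathrm{CL}_{\beta_V}\Big(\sum_{k=1}^Na_k(\mathbf u)\,q_k(y)\Big),\tag{1}$$
where $\mathrm{CL}_{\beta_V}$ truncates to $[-\beta_V,\beta_V]$.

We say that (1) has *type* $(L,g_1,g_2)$ if:

- the $a_k$ are the output neurons of a family of branch networks, each with at most $g_1$ outputs;
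- the $q_k$ are the output neurons of a family of trunk networks, each with at most $g_2$ outputs;
- all these networks have depth at most $L$.

Each of $L,g_1,g_2$ is a positive integer or $\infty$. The size $N_\#$ is the sum of the sizes of all networks. *Stacked* means $g_1=g_2=1$, which is the architecture of Liu et al. (2024, Section 3.2). *Unstacked* means $g_1=g_2=\infty$.

For a given type, let $\mathsf S(G,\varepsilon)$ be the least size of a DeepONet with $\|G_{\rm NN}-G\|_{\infty,\infty}\le\varepsilon$. The number $N$, the individual sizes, the sparsity patterns and the weights may all depend on $G$. No bound on the weights is imposed.

## 4 Main Results

### 4.1 Assumptions

**Assumption 1** (Inputs). The set $U$ is a bounded subset of the span of $b$ orthonormal functions in $L^2(\Omega_U)$. The coefficient vector $\alpha(u)\in\mathbb R^b$ equals $A\mathbf u$ for a fixed matrix $A$. The set $\alpha(U)$ contains a cube $Q$ with nonempty interior.

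The cube ensures that $U$ really has dimension $b$. Only the lower bounds use it.

**Assumption 2** (Operators). Fix $2\le p\le\infty$ and $\beta_V,L_V,L_G>0$. The class $\mathrm{Lip}_p$ consists of the operators $G$ such that every $G(u)$ is $L_V$-Lipschitz and bounded by $\beta_V$, and
$$\|G(u)-G(u')\|_{L^p(\Omega_V)}\le L_G\|u-u'\|_{L^2(\Omega_U)}\qquad(u,u'\in U).$$

For $p=\infty$ this is the setting of Theorem 3 of Liu et al. (2024), with $b=b_U$ and $d=d_2$. Both assumptions are in force from now on.

### 4.2 The Exact Scaling Law of Stacked DeepONets

**Theorem 1.** *Let $\gamma=\min\{b,d\}+\frac12\max\{b,d\}$, and let $\mathcal G(W)$ be the set of stacked DeepONets of any depth and size at most $W$. Let $(\alpha(u),y)$ be uniform on $Q\times\Omega_V$. For all large $W$,*
$$cW^{-1/\gamma}\le\sup_{G\in\mathrm{Lip}_\infty}\inf_{\mathcal G(W)}\big(\mathbb E|G_{\rm NN}(\mathbf u)(y)-G(u)(y)|^2\big)^{1/2}\le\sup_{G\in\mathrm{Lip}_\infty}\inf_{\mathcal G(W)}\|G_{\rm NN}-G\|_{\infty,\infty}\le CW^{-1/\gamma}.$$

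The proof is in Section 5.1. Two consequences follow.

- **Model scaling law.** The exponent $b+d$ can be lowered by exactly $\max\{b,d\}/2$. By Lemma 1(iii), one ReLU network applied to $(\mathbf u,y)$ needs only $O(\varepsilon^{-(b+d)/2})$ parameters. Deep ReLU networks and stacked DeepONets therefore obey different laws.
- **Generalization error.** For some $G\in\mathrm{Lip}_\infty$, every training procedure with values in $\mathcal G(W)$ has squared generalization error $\gtrsim W^{-2/\gamma}$, however much data it receives.

### 4.3 Depth, Sharing and the Output Norm

For $r,s\ge1$ define
$$T_L(r,s;g)=\max\Big\{s,\ \frac{rs}L,\ s\sqrt{\frac rg},\ \sqrt{rs}\Big\},\qquad\Psi_L(r,s)=\min\{T_L(r,s;g_1),\,T_L(s,r;g_2)\}.$$
The two terms of $\Psi_L$ will be the costs of storing an $r\times s$ matrix in the branch networks and in the trunk networks. Put
$$r_\varepsilon(s)=\varepsilon^{-b}(s\varepsilon^d)^{-b/p},\qquad\Phi_L(\varepsilon)=\max_{1\le s\le\varepsilon^{-d}}\Psi_L(r_\varepsilon(s),s).$$
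An operator in $\mathrm{Lip}_p$ can choose the signs of $s$ output bumps of height $\varepsilon$ independently at about $r_\varepsilon(s)$ inputs. The next theorem says that the costliest such matrix determines the size.

**Theorem 2.** *For all small $\varepsilon$ and all types $(L,g_1,g_2)$ with $L\ge C\lambda$,*
$$c\,\Phi_{\lambda L}(\varepsilon)\le\sup_{G\in\mathrm{Lip}_p}\mathsf S(G,\varepsilon)\le\lambda^C\,\Phi_L(\varepsilon).$$
*The upper bound is attained with weights bounded by $\varepsilon^{-C}$. Moreover, there is one operator $G_*\in\mathrm{Lip}_p$ with $\mathsf S(G_*,\varepsilon)\ge\lambda^{-C}\Phi_L(\varepsilon)$ for all small $\varepsilon$ and all types.*

Since $\Phi_{\lambda L}\ge\Phi_L/\lambda$, the two bounds agree up to logarithms.

**Corollary 1.** *Up to powers of $\lambda$, both $\sup_{G\in\mathrm{Lip}_p}\mathsf S(G,\varepsilon)$ and $\mathsf S(G_*,\varepsilon)$ equal $\varepsilon^{-\gamma}$, with $\gamma$ as in Table 1. The first row holds whenever $C\lambda\le L\le\lambda^{O(1)}$.*

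The proofs are in Sections 5.2 and 5.3.

- **Optimality.** At the logarithmic depth used by Liu et al. (2024), their exponent cannot be improved, even by sharing hidden layers.
- **The Lipschitz condition.** At logarithmic depth, and for deep unstacked DeepONets, replacing $L^\infty$ by $L^p$ preserves the exponent exactly when $p\ge b$. For deep stacked DeepONets the condition is $p\ge b/2$ if $b\ge d$, and $p\ge2b$ if $b<d$.
- **Effect of stacking.** At unrestricted depth, stacking raises the exponent exactly when $p>b/2$. Separate branches with one common trunk, as in Lu et al. (2021), have type $(\infty,1,\infty)$. For $p=\infty$ their exponent is $\min\{d+b/2,\ \max\{b,(b+d)/2\}\}$.
- **Connection to existing works.** The lower bound combines the sign-rank count of Alon et al. (1985) with the network counts of Goldberg and Jerrum (1995) and Bartlett et al. (1998), choosing between them separately for each network. The upper bound uses bit extraction (Bartlett et al., 1998; Yarotsky, 2018; Vardi et al., 2022) and a sparse multiscale expansion in the spirit of Siegel (2023). It also uses random projections for entrywise low-rank approximation (Alon et al., 2013; Udell and Townsend, 2019) and repeated hashing (Charikar et al., 2002).

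### 4.4 The Trunk Functions

Let $\mu=b(p+d)/(p+b)$, with $\mu=b$ for $p=\infty$.

**Theorem 3.** *Let $\varepsilon$ be small.*

*(i) Some $G\in\mathrm{Lip}_p$ needs $N\gtrsim\varepsilon^{-\min\{d,\mu\}}$ terms in (1) for uniform accuracy $\varepsilon$, whatever the size. If $g_1=g_2$, the upper bound of Theorem 2 is attained with $N=\widetilde O(\varepsilon^{-\min\{d,\mu\}})$.*

*(ii) Let $p<b$, and fix a uniform grid $\{y_k\}_{k=1}^N$ on $\Omega_V$ of spacing $O(\varepsilon)$. Allow only stacked DeepONets with nodal trunk functions, meaning $q_k(y_j)=\delta_{jk}$. Then some $G\in\mathrm{Lip}_p$ needs $N_\#\gtrsim\varepsilon^{-(b+d+bd/p)/2}$ for uniform accuracy $\varepsilon$. This exponent is strictly larger than the optimal stacked exponent.*

The proof is in Section 5.4. The partition of unity that Liu et al. (2024) emulate with their trunk networks is nodal in this sense.

## 5 Proof of Main Results

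The function $\Psi_L$ is nondecreasing in $r$ and $s$, and it is at most $rs$. Multiplying $r$ or $s$ by $a\ge1$, or dividing $L$ by $a$, multiplies it by at most $a$. In particular, changing $\varepsilon$ or $L$ by a constant factor changes $\Phi_L(\varepsilon)$ by at most a constant factor. We use these facts without comment.

### 5.1 Proof of Theorem 1

All lower bounds rest on the following lemma, proved in Appendix A.

**Lemma 3.** *There is $c_0>0$, depending only on $n_x$ and $d$, with the following property. Fix $\mathbf u_1,\dots,\mathbf u_r$ and $y_1,\dots,y_s$, and put $M=rs$ and $\Lambda=\log_2(2M)$. As $G_{\rm NN}$ ranges over the DeepONets of type $(L,g_1,g_2)$ and size at most $c_0\Psi_{\Lambda L}(r,s)$, the matrix $(G_{\rm NN}(\mathbf u_i)(y_j))$ has at most $2^{M/10}$ patterns. The same holds for the DeepONets of arbitrary size with $N\le c_0\min\{r,s\}$.*

**Test operators.** Let $\chi(x)=(1-2\|x\|_\infty)_+$ and $h=8\varepsilon/\min\{L_V,L_G\}$. Take $s$ nonoverlapping cubes of side $h$ in $\Omega_V$, with centers $y_j$. Take $r$ nonoverlapping cubes of side $\delta=h(sh^d)^{1/p}\le h$ in $Q$, with centers $\alpha_i$. For $\sigma\in\{\pm1\}^{r\times s}$ set
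$$G_\sigma(u)(y)=4\varepsilon\sum_{i,j}\sigma_{ij}\,\chi\Big(\frac{\alpha(u)-\alpha_i}\delta\Big)\chi\Big(\frac{y-y_j}h\Big).\tag{2}$$

Every output is bounded by $4\varepsilon$ and has Lipschitz constant at most $8\varepsilon/h\le L_V$. On each input cube, the map from $\alpha$ to $L^p(\Omega_V)$ has Lipschitz constant at most $8\varepsilon(sh^d)^{1/p}/\delta\le L_G$. It vanishes on the boundaries of the input cubes and outside them, so the same constant holds globally. Hence $G_\sigma\in\mathrm{Lip}_p$ for small $\varepsilon$. For the same reason, any sum of such operators built on nonoverlapping input cubes lies in $\mathrm{Lip}_p$.

Given $s_0\in[1,\varepsilon^{-d}]$, take $s=\min\{\lceil s_0\rceil,\lfloor1/h\rfloor^d\}$ and pack $Q$ with input cubes. Then
$$s\asymp s_0,\qquad r\asymp r_\varepsilon(s_0),\qquad\Lambda\asymp\lambda.\tag{3}$$

*Proof of Theorem 1.* **Lower bound.** Use (2) with $p=\infty$ and $s_0=\varepsilon^{-d}$, so that $\delta=h$. For type $(\infty,1,1)$,
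$$\Psi_\infty(r,s)=\min\{s\sqrt r,\,r\sqrt s\}\asymp\varepsilon^{-\gamma}.$$
Take $\varepsilon=cW^{-1/\gamma}$ with $c$ so small that $W\le c_0\Psi_\infty(r,s)$.

Fix a shift $(\xi,\zeta)\in[-h/4,h/4]^{b+d}$. At the $M=rs$ points $(\alpha_i+\xi,y_j+\zeta)$ we have $\sigma_{ij}G_\sigma\ge\varepsilon$. By Lemma 3, $\mathcal G(W)$ has at most $2^{M/10}$ patterns on these points. A Hamming ball of radius $M/4$ has at most $2^{0.82M}$ elements. So the fraction of matrices $\sigma$ within distance $M/4$ of one of these patterns is at most $2^{-0.08M}\le1/2$.

Averaging over shifts, we find one $\sigma$ whose distance from all patterns exceeds $M/4$ for at least half of the shifts. For each such shift, every member of $\mathcal G(W)$ errs by at least $\varepsilon$ at $M/4$ or more of the points. Its mean square error is therefore at least
$$\frac1{|Q|}\cdot\frac12\Big(\frac h2\Big)^{b+d}\cdot\frac M4\,\varepsilon^2\gtrsim\varepsilon^2.$$

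**Upper bound.** Rescale $A\mathbf u$ affinely to a point $z=z(u)\in[0,1]^b$. Computing $z$ costs $O(1)$ parameters in each branch network. The function $F(z,y)=G(u)(y)$ is jointly Lipschitz, so it has a Lipschitz extension to $[0,1]^{b+d}$.

Lemma 1(ii) gives a partition of unity $\{q_k\}$ on $\Omega_V$ consisting of $O(\varepsilon^{-d})$ networks of constant size. Each $q_k$ is supported within distance $O(\varepsilon)$ of a point $y_k\in\Omega_V$. By Lemma 1(iii), a network $a_k$ of size $O(\varepsilon^{-b/2})$ approximates $F(\cdot,y_k)$ within $\varepsilon$. Then $\sum_ka_kq_k$ has error $O(\varepsilon)$ and size $O(\varepsilon^{-d-b/2})$.

Exchanging the roles of $z$ and $y$ gives size $O(\varepsilon^{-b-d/2})$. The smaller of the two exponents is $\gamma$, and clipping cannot increase the error. ∎

### 5.2 Proof of Theorem 2

Let $j_0=\lceil\log_2(1/\varepsilon)\rceil$. The upper bound uses the next lemma, proved in Appendix B.

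**Lemma 4.** *Let $j_0\le j\lesssim\lambda$, $X=\Gamma_j^b$, $Y=\Gamma_{j_0}^d$, $r=|X|$ and $1\le s\le\varepsilon^{-d-1}$. Let $D\in\mathbb Z^{X\times Y}$ have entries of modulus at most $\varepsilon^{-2}$. Suppose that either $s=|Y|$, or $\sum_wD_{vw}^2\le s$ for every $v$. Then, for any $L,g_1,g_2\ge1$, the function*
$$H_D(z,y)=\sum_{v,w}D_{vw}\,\psi_{j,v}(z)\,\psi_{j_0,w}(y)$$
*is uniformly within $2$ of an unclipped DeepONet of type $(O(L+\lambda),g_1,g_2)$ with weights at most $\varepsilon^{-C}$. This DeepONet can be chosen in either of two ways:*

*(a) with $N=\widetilde O(s)$ and size $\widetilde O(T_L(r,s;g_1))$;*

*(b) with $N=r$ and size $\widetilde O(T_L(s,r;g_2))$.*

*Proof of Theorem 2.* **Lower bound.** A DeepONet within $\varepsilon$ of $G_\sigma$ has the pattern of $\sigma$ at the centers $(\alpha_i,y_j)$. There are $2^M$ choices of $\sigma$, so Lemma 3 gives one with $\mathsf S(G_\sigma,\varepsilon)>c_0\Psi_{\Lambda L}(r,s)$. Now apply (3) and maximize over $s_0$.

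**One operator for all accuracies.** Replacing any of $L,g_1,g_2$ that is at least $M$ by $\infty$ enlarges the network class and leaves $\Psi_{\Lambda L}(r,s)$ unchanged. So at most $M^3$ types need to be considered. Since $M^32^{M/10}<2^M$ for large $M$, a single $\sigma$ gives the preceding bound for all types.

For $k\ge k_0$ and $0\le i\le dk$, choose disjoint cubes $Q_{k,i}\subset Q$ of side $k^{-3}$. They fit if $k_0$ is large, because the sum of their sides tends to zero with $k_0$. In $Q_{k,i}$ build the operator (2) with accuracy $2^{-k}$, with $s_0=2^i$, and with a $\sigma$ that works for all types. Now $r\asymp k^{-3b}r_{2^{-k}}(2^i)$.

Let $G_*\in\mathrm{Lip}_p$ be the sum of these operators. If $2^{-k-1}<\varepsilon\le2^{-k}$, maximizing over $i$ gives $\mathsf S(G_*,\varepsilon)\gtrsim k^{-3b-1}\Phi_L(\varepsilon)$.

**Upper bound.** Let $z=z(u)$ be as in Section 5.1, and let $Z$ be the closure of $z(U)$.

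*Step 1: Discretize the output.* For $w\in Y$, let $f_w(z)$ be the average of $G(u)$ over $\{y\in\Omega_V:\|y-w\|_\infty<2^{-j_0-1}\}$. Since $G(u)$ is Lipschitz,
$$\Big|G(u)(y)-\sum_wf_w(z)\psi_{j_0,w}(y)\Big|\lesssim\varepsilon.\tag{4}$$
The averaging sets are disjoint and have volume $\asymp\varepsilon^d$. By Jensen's inequality, $f=(f_w)_{w\in Y}$ satisfies
$$\|f(z)-f(z')\|_{\ell^p}\lesssim\varepsilon^{-d/p}\|z-z'\|_\infty.$$

Extend $f$ to $Z$ by continuity. For $x\in[0,1]^b$, let $\bar f(x)$ be the value of $f$ at a point of $Z$ nearest to $x$. That point is within $2\|x-z\|_\infty$ of every $z\in Z$. Hence
$$\|\bar f(x)-f(z)\|_{\ell^p}\lesssim\varepsilon^{-d/p}\|x-z\|_\infty\qquad(x\in[0,1]^b,\ z\in Z).\tag{5}$$

*Step 2: Expand in the input.* Let $J=j_0+\lceil(d/p)\log_2(1/\varepsilon)\rceil$. By (5), $\|I_J\bar f-f\|_{\ell^\infty}\lesssim\varepsilon$ on $Z$. Because the interpolation spaces are nested,
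$$I_J\bar f=\sum_{j=j_0}^J\sum_{v\in\Gamma_j^b}E^j_v\,\psi_{j,v},\qquad E_v^{j_0}=\bar f(v),\qquad E_v^j=\bar f(v)-I_{j-1}\bar f(v)\quad(j>j_0).$$
Replace $E^j_v$ by zero whenever $\psi_{j,v}$ vanishes on $Z$. This does not change the sum on $Z$.

Each remaining $v$ is within $2^{-j}$ of a point of $Z$. For $j>j_0$, the vector $I_{j-1}\bar f(v)$ is a convex combination of values of $\bar f$ at points within $2^{-j}$ of $v$. So (5) gives
$$\|E_v^j\|_{\ell^p}\lesssim\varepsilon^{-d/p}2^{-j}\qquad(j>j_0).\tag{6}$$

*Step 3: Round.* Let $\tau=\varepsilon/\lambda$, and obtain $D^j$ by rounding the entries of $E^j/\tau$ toward zero. These entries have modulus at most $2\beta_V/\tau\le\varepsilon^{-2}$. There are $O(\lambda)$ levels, so (4) and Step 2 give
$$\Big|G(u)(y)-\tau\sum_{j=j_0}^JH_{D^j}(z,y)\Big|\lesssim\varepsilon.\tag{7}$$

Levels $j>j_0$ occur only if $p<\infty$. Every integer $n$ satisfies $n^2\le|n|^p$, because $p\ge2$. Thus (6) yields
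$$\sum_w(D^j_{vw})^2\le C\lambda^ps_j,\qquad s_j=\max\{1,\ \varepsilon^{-d}(2^j\varepsilon)^{-p}\}\le\varepsilon^{-d}.$$
Since $2^j\le4\varepsilon^{-1-d/p}$, we also have $|\Gamma_j^b|\asymp2^{jb}\asymp r_\varepsilon(s_j)$.

*Step 4: Assemble.* Apply Lemma 4 with $s=|Y|$ at level $j_0$, and with $s=C\lambda^ps_j$ at each later level. At every level, take the alternative with the smaller value of $T_L$. Each level then costs $\widetilde O(\Phi_L(\varepsilon))$ parameters.

Multiply the branch outputs by $\tau$, collect all terms into one sum, and clip. By (7), the error is $O(\varepsilon+\lambda\tau)=O(\varepsilon)$. The size is $\widetilde O(\Phi_L(\varepsilon))$ and the depth is $O(L+\lambda)$. Replacing $\varepsilon$ and $L$ by small constant multiples completes the proof. ∎

### 5.3 Proof of Corollary 1

Write $s=\varepsilon^{-t}$ with $0\le t\le d$. Then $r_\varepsilon(s)=\varepsilon^{-\rho(t)}$, where
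$$\rho(t)=b+(d-t)b/p.$$
The equation $\rho(t)=t$ has the solution $t=\mu$, and $\mu<d$ exactly when $b<d$.

At polylogarithmic depth, use $rs/L\le\Psi_L\le rs$. The exponent is $\max_t(t+\rho(t))=b+d\max\{1,b/p\}$. For type $(\infty,\infty,\infty)$ we have $\Psi_\infty=\sqrt{rs}$, which halves this exponent.

For type $(\infty,1,1)$, the exponent is
$$\gamma=\max_{0\le t\le d}\min\{t+\rho(t)/2,\ \rho(t)+t/2\}.\tag{8}$$
The function being maximized has slope $1-b/(2p)$ for $t<\mu$ and slope $1/2-b/p$ for $t>\mu$. Its maximum is attained at $t=0$ if $p\le b/2$, at $t=\mu$ if $b/2<p<2b$ and $b<d$, and at $t=d$ otherwise. Substitution gives Table 1. ∎

### 5.4 Proof of Theorem 3

(i) Note that $\max_{0\le t\le d}\min\{t,\rho(t)\}=\min\{d,\mu\}$. The lower bound follows from (2), (3) and the last statement of Lemma 3.

If $s\le r$, then $T_L(r,s;g)\le T_L(s,r;g)$. So when $g_1=g_2$, Step 4 above may use alternative (a) if $s\le r$ and alternative (b) otherwise. Each level then contributes $\widetilde O(\min\{r,s\})$ terms, which proves the upper bound.

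(ii) Choose $m\asymp\varepsilon^{-d}$ nodes that are the centers of nonoverlapping cubes of side $h$ in $\Omega_V$. Pack $Q$ with the $r\asymp\varepsilon^{-b-bd/p}$ input cubes corresponding to $s=1$. Since $p<b$, we have $r/m\to\infty$. Assign $\lfloor r/m\rfloor$ of these cubes to each chosen node, and let $G$ be the sum of the resulting $m$ operators (2).

At a chosen node $y_k$ we have $G_{\rm NN}(\mathbf u)(y_k)=\mathrm{CL}_{\beta_V}(a_k(\mathbf u))$. So $a_k$ must reproduce the signs assigned to $y_k$. Apply Lemma 3 with $s=1$ and a constant trunk function. The signs can be chosen so that $a_k$ needs size $\gtrsim\sqrt{r/m}$. Summing over the nodes gives $N_\#\gtrsim\sqrt{rm}$, as claimed.

Finally, (8) gives $\gamma\le\max\{b/2+bd/(2p),\ b/2+d\}$. For $p<b$, both numbers are less than $(b+d+bd/p)/2$. ∎

## 6 Conclusion

For Lipschitz operators with finite-dimensional inputs, the optimal size of a DeepONet is, up to logarithms, the cost of storing the hardest sign matrix that the operator class can encode. The model scaling law of Liu et al. (2024) is optimal at their depth. Greater depth improves it by an exact amount, and sharing hidden layers improves it further.

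As in Yarotsky (2018), the gains from depth use weights of high precision, so they concern parameters rather than bits. We have not treated $1\le p<2$, the exact logarithmic factors in Theorem 2, or the optimal data scaling law.

## References

- Alon, N., Frankl, P. and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- Alon, N., Lee, T., Shraibman, A. and Vempala, S. (2013). The approximate rank of a matrix and its algorithmic applications. *STOC*.
- Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.
- Basu, S. and Rizzie, A. (2018). Multi-degree bounds on the Betti numbers of real varieties and semi-algebraic sets and applications. *Discrete Comput. Geom.* 59.
- Charikar, M., Chen, K. and Farach-Colton, M. (2002). Finding frequent items in data streams. *ICALP*.
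- Chen, T. and Chen, H. (1995). Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Networks* 6.
- Dittrich, T., Potocki, O. and Grohs, P. (2026). The information-theoretic benefit of shared representations under orthogonality constraints. arXiv:2606.16028.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Kaplan, J. et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Lanthaler, S. (2024). Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794.
- Lanthaler, S., Mishra, S. and Karniadakis, G. E. (2022). Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.* 6.
- Lanthaler, S. and Stuart, A. M. (2023). The parametric complexity of operator learning. arXiv:2306.15924.
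- Liu, H., Zhang, Z., Liao, W. and Schaeffer, H. (2024). Neural scaling laws of deep ReLU and deep operator network: a theoretical study. arXiv:2410.00357.
- Liu, R. and Shen, J. (2026). Uniform approximation for operator learning on compact sets. arXiv:2610.11709.
- Lu, L., Jin, P., Pang, G., Zhang, Z. and Karniadakis, G. E. (2021). Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence* 3.
- Mhaskar, H. N. and Hahm, N. (1997). Neural networks for functional approximation and system identification. *Neural Computation* 9.
- Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24.
- Udell, M. and Townsend, A. (2019). Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.* 1.
- Vardi, G., Yehudai, G. and Shamir, O. (2022). On the optimal memorization power of ReLU neural networks. *ICLR*.
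- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Weihs, A. and Schaeffer, H. (2026). Multiple neural operators achieve near-optimal rates for multi-task learning. arXiv:2605.22724.
- Yan, H., Shi, Z., Xi, Y., Chen, P. and Liao, W. (2026). Neural scaling laws of transformer operator network. arXiv:2609.33533.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.

# Appendix

## A Proof of Lemma 3

A direct use of Lemma 2 would lose a logarithm in Theorem 1. We need a version in which only some of the variables pay for a high degree. General multi-degree bounds are given by Basu and Rizzie (2018). The case needed here has a short proof.

**Lemma 5.** *Let $P_1,\dots,P_M$ be polynomials in $(\theta,x)\in\mathbb R^W\times\mathbb R^F$, of degree at most $\Delta\ge1$ in $\theta$ and at most $2$ in $x$. If $1\le n=W+F\le M$, they have at most $2\Delta^W(36eM/n)^n$ patterns.*

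*Proof.* Choose one point for each pattern. After subtracting a small constant, we may assume that no $P_i$ vanishes at these points. After rescaling $x$, we may assume that they all satisfy $\|x\|_\infty<1$.

Substitute $x_l=\mathcal T_\Delta(w_l)$, where $\mathcal T_\Delta$ is the Chebyshev polynomial of degree $\Delta$, and add the $2F$ polynomials $\mathcal T_\Delta(w_l)\pm1$. This gives at most $3M$ polynomials of degree at most $3\Delta$ in $(\theta,w)$.

Every value in $(-1,1)$ has $\Delta$ preimages under $\mathcal T_\Delta$, separated by points where $\mathcal T_\Delta=\pm1$. So each chosen point has $\Delta^F$ preimages lying in distinct components. Different patterns also give distinct components. Apply Lemma 2 and divide by $\Delta^F$. ∎

*Proof of Lemma 3.* Take $c_0\le1/2$ and let $W=\lfloor c_0\Psi_{\Lambda L}(r,s)\rfloor$. If $W=0$ there is only one pattern, so assume $W\ge1$. Put
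$$B_1=\min\{r,\Lambda L,\sqrt{g_1r},\sqrt M\},\qquad B_2=\min\{s,\Lambda L,\sqrt{g_2s},\sqrt M\},\qquad B=\max\{B_1,B_2\}.$$
Then $\Psi_{\Lambda L}(r,s)=M/B$. Since $\max\{r,s\}\ge\sqrt M$, we have
$$WB\le c_0M,\qquad B\ge\min\{\Lambda,M^{1/4}\}\gtrsim\Lambda.\tag{9}$$

*Step 1: Fix the graph.* Repeatedly delete any hidden neuron whose incoming weights and bias all vanish, together with its outgoing weights. Delete a term of (1) if either of its output neurons has no nonzero parameter. The function is unchanged. Now a network of size $K$ has at most $K$ non-input neurons, and in particular at most $K$ outputs.

Record the directed graph, the positions of the biases, the division into networks, and the labels of the outputs. There are at most $(CW)^{CW}\le e^{C'W\Lambda}$ possible records. Fix one. Call a network of size $K$ *heavy* if $\min\{K,\Lambda L\}>B$, and *light* otherwise.

*Step 2: Heavy networks.* Consider a heavy branch network with $k$ outputs. We have $B_1\le B<\Lambda L$. Also $B<K\le W\le M/B$, so $B_1<\sqrt M$. Hence $B_1$ equals $r$ or $\sqrt{g_1r}$.

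In the first case, $kr\le KB$. In the second, $kr\le g_1r=B_1^2\le KB$. So the outputs of this network on the $r$ inputs consist of at most $KB$ numbers. The same argument applies to heavy trunk networks. We treat all these numbers as free variables $x\in\mathbb R^F$, where $F\le WB$.

*Step 3: Light networks.* Consider a light network of size $K\le M$, evaluated at its $r$ or $s$ points. Once the activation states of the preceding neurons are fixed, each pre-activation is a polynomial of degree at most $K$ in the $K$ parameters. We count the joint activation patterns in two ways.

First, apply Lemma 2 layer by layer, with at most $MK$ polynomials at each layer. This gives at most $(2(4eKM)^K)^L\le e^{CK\Lambda L}$ patterns.

Second, the pre-activation of a given neuron at a given point is always one of at most $2^K$ polynomials. The signs of all these at most $MK2^K$ polynomials determine the activation pattern. This gives at most $2(4eKM2^K)^K\le e^{CK(K+\Lambda)}$ patterns.

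By lightness and (9), the smaller of the two counts is at most $e^{CKB}$. All light networks together therefore have at most $e^{CWB}$ activation patterns.

*Step 4: Combine.* Fix the activation patterns of the light networks. Let $\theta$ be their parameters, padded to length $W$. Each of the $M$ sums $\sum_ka_k(\mathbf u_i)q_k(y_j)$ is a polynomial of degree at most $W$ in $\theta$ and at most $2$ in $x$. Clipping does not change signs, and $W+F\le2c_0M$.

Apply Lemma 5 and multiply by the counts from Steps 1 and 3. By (9), the logarithm of the total number of patterns is at most
$$CWB+2c_0M\log(18e/c_0)\le\big(Cc_0+2c_0\log(18e/c_0)\big)M.$$
For small $c_0$ this is at most $(M/10)\log2$.

For the last statement of the lemma, pad to $N=\lfloor c_0\min\{r,s\}\rfloor$. The case $N=0$ is trivial. Otherwise, treat all $N(r+s)\le2c_0M$ branch and trunk values as free variables, and apply Lemma 2 with $\Delta=2$. ∎

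## B Proof of Lemma 4

A *table* is a map $t$ from a subset of $\{0,1\}^n$ to $\mathbb Z^k$. In this appendix $n=O(\lambda)$, while $k$ and the moduli of all entries are at most $\varepsilon^{-O(1)}$. We encode an integer by the $O(\lambda)$ binary digits of its positive and negative parts. A network *reads* $t$ if it maps each address to the code of its value.

A point $v\in\Gamma_j^\nu$ is identified with the $n=\nu(j+1)$ binary digits of $2^jv$. Thus $2^n\asymp|\Gamma_j^\nu|$. All weights in the constructions below are at most $\varepsilon^{-O(1)}$.

### B.1 Reading and Interpolating a Table

**Lemma 6.** *For every $L\ge1$, every table is read by a network of depth $O(L)$ whose size and depth are both $\widetilde O(k+2^nk/L+\sqrt{2^nk})$.*

*Proof.* Pad the output code to $k'=O(\lambda k)$ bits, where $k'$ is a power of two, and extend the table to all addresses. Let $\ell$ be the largest power of two not exceeding $\min\{L,\sqrt{2^nk'}\}$.

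Store a word $\beta_1\cdots\beta_m$ of bits as $x=\sum_i2\beta_i3^{-i}\in[0,1]$. Then $\beta_1=\operatorname{sat}(3x-1)$, and $3x-2\beta_1$ stores the remaining bits. Repeat this $m/2$ times, accumulating the extracted bits in a second number. This splits a stored word into its two stored halves $x',x''$, with size and depth $O(m)$.

Suppose first that $k'\le\ell$. List the output codes in lexicographic order of their addresses, and cut the list into $2^nk'/\ell$ words of length $\ell$. The network has three stages.

1. The leading address bits select a word. Use one neuron $(1-\text{Hamming distance})_+$ for each possible prefix, with the stored word as its outgoing weight. The size is $O(\lambda2^nk'/\ell)$ and the depth is constant.
2. For each remaining address bit $\beta$, split the current word and keep $\min\{x',1-\beta\}+\min\{x'',\beta\}$. The total depth is $O(\ell)$. The size is $O(\lambda\ell)$, including the cost of carrying the address.
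3. The current word now has length $k'$. Split it recursively, processing all pieces in parallel, until only single bits remain. Each of the $\log_2k'$ rounds has size $O(k')$, and the total depth is $O(k')$.

If $k'>\ell$, run $k'/\ell$ such networks in parallel, each responsible for $\ell$ output bits. In both cases the depth is $O(\ell)$ and the size is $O(\lambda(2^nk'/\ell+\ell+k'))$. ∎

**Lemma 7.** *Fix $\nu$ and $a>0$, and let $2\le j\lesssim\lambda$. Suppose that a network of size $K$ and depth $L'$ reads $t:\Gamma_j^\nu\to\mathbb Z^k$. Then a network with $k$ outputs, size $\widetilde O(K+L'+k)$ and depth $L'+O(\lambda)$ approximates $I_jt$ uniformly within $\varepsilon^a$.*

*Proof.* Divide the nodes into $4^\nu$ classes according to the residue $e$ of $2^jv$ modulo $4$. Within one class the hats have disjoint supports, and their sum is
$$\omega_e(x)=\prod_i\big(1-\operatorname{dist}(2^jx_i-e_i,4\mathbb Z)\big)_+.$$
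Each distance is computed exactly by $O(j)$ reflections of the form $\xi\mapsto|\xi-2^l|$. By Lemma 1(i), a network of size $\widetilde O(1)$ and depth $O(\lambda)$ computes $\widetilde\omega_e\in[0,1]$ with $|\widetilde\omega_e-\omega_e|\le\eta$. Here $\eta$ is a fixed power of $\varepsilon$, chosen below.

Suppose $\psi_{j,v}(x)>0$ for a node of this class, and write $2^jv_i=4m_i+e_i$. Then
$$\xi=(2^jx_i-e_i+2)/4\in(m_i+\tfrac14,\ m_i+\tfrac34).$$
For $l=j,\dots,0$, compute $\beta=\operatorname{sat}(4(\xi-2^l))$ and replace $\xi$ by $\xi-2^l\beta$. This yields the digits of $m_i$ exactly, and hence the address of $v$. The size is $O(\lambda^2)$ and the depth is $O(\lambda)$.

Feed this address to the reading network, carrying $\widetilde\omega_e$ alongside it. Replace each output $\beta$ by $\min\{\widetilde\omega_e,\beta_+\}$. If $\omega_e(x)>0$, then $\beta$ is the correct bit and the result is $\widetilde\omega_e\beta$. If $\omega_e(x)=0$, the result lies in $[0,\eta]$.

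Finally, sum these results over the classes and over the digits, with the appropriate weights $\pm2^l$. This gives $I_jt$ with error at most $\eta\,\varepsilon^{-O(1)}$, which is at most $\varepsilon^a$ for a suitable $\eta$. ∎

Now consider a table with $k$ components on a grid of $r$ points, and suppose that each network may have only $g$ outputs. Divide the components into at most $2k/g'$ groups of size at most $g'=\min\{g,k\}$. By Lemmas 6 and 7, interpolating all groups takes depth $O(L+\lambda)$ and total size
$$\widetilde O\Big(\frac k{g'}\Big(g'+\frac{rg'}L+\sqrt{rg'}\Big)\Big)=\widetilde O\big(T_L(r,k;g)\big).\tag{10}$$

The indicator of one address, and the parity of a subset of the address bits, are read at constant depth with size $\widetilde O(1)$. By Lemma 7, their interpolants have single-output networks of size $\widetilde O(1)$ and depth $O(\lambda)$. In particular, this applies to each hat function.

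### B.2 The Two Factorizations

*Proof of Lemma 4.* In each case we find a sum of products of interpolants that is within $1$ of $H_D$. The number of terms and all the factors are bounded by $\varepsilon^{-O(1)}$. So, with $a$ large in Lemma 7, replacing the interpolants by networks adds at most $1$ to the error.

If $s=|Y|$, use one of the identities
$$H_D=\sum_w(I_jD_{\cdot w})(z)\,\psi_{j_0,w}(y)=\sum_v\psi_{j,v}(z)\,(I_{j_0}D_{v\cdot})(y).\tag{11}$$
By (10), the first gives (a) and the second gives (b).

Assume from now on that $\sum_wD_{vw}^2\le s$ for all $v$. Since the entries are integers, every row has at most $s$ nonzero entries and has $\ell^1$ norm at most $s$. Regard the addresses $w\in Y$ as vectors in $\mathbb F_2^n$.

**(a) Random Walsh trunk functions.** Let $N=\lceil4s\log(4r|Y|)\rceil$. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\mathbb F_2^n$, and set
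$$S_k(w)=(-1)^{\xi_k\cdot w},\qquad t_k(v)=\sum_wD_{vw}S_k(w).$$
Fix $v$ and $w$. By orthogonality of characters, $t_k(v)S_k(w)$ has mean $D_{vw}$ and second moment at most $s$. Its modulus is also at most $s$. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\frac1N\sum_kt_k(v)S_k(w)-D_{vw}\Big|>1\Big)\le2e^{-N/(4s)}\le\frac1{2r|Y|}.$$
So some choice of the $\xi_k$ has error at most $1$ for all $v,w$. Since the hats form partitions of unity,
$$\Big|H_D(z,y)-\frac1N\sum_k(I_jt_k)(z)\,(I_{j_0}S_k)(y)\Big|\le1.$$

Each trunk function interpolates a parity, so it costs $\widetilde O(1)$ parameters. By (10), the branch functions cost $\widetilde O(T_L(r,N;g_1))$ in total. Since $N=\widetilde O(s)$, this proves (a).

**(b) Hashed trunk functions.** We use the second identity in (11). Its $r$ branch functions are hats, of total size $\widetilde O(r)$. It remains to read the sparse rows $w\mapsto D_{vw}$ cheaply.

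Choose $l$ with $8s\le2^l<16s$. Let $h_1,\dots,h_m:\mathbb F_2^n\to\mathbb F_2^l$ be independent uniformly random linear maps, where $m$ is odd. For $x\in\mathbb F_2^l$, let $t_{i,v}(x)$ be any nonzero entry $D_{vw'}$ with $h_i(w')=x$, or zero if there is none.

For fixed $v$ and $w$, we have $t_{i,v}(h_i(w))=D_{vw}$ unless $h_i(w')=h_i(w)$ for some $w'\ne w$ in the support of row $v$. Such a collision has probability at most $s2^{-l}\le1/8$. By Hoeffding's inequality and a union bound, there is a choice of $m=O(\lambda)$ maps such that, for every $v$ and $w$, most of the values $t_{i,v}(h_i(w))$ equal $D_{vw}$.

Divide the rows into at most $2r/g'$ groups of size at most $g'=\min\{g_2,r\}$. For each group, one network does the following.

1. It computes all the $h_i(w)$. These consist of $O(\lambda^2)$ parities.
2. For each $i$, it reads the table $x\mapsto(t_{i,v}(x))_{v\text{ in the group}}$ by Lemma 6. This table has fewer than $16s$ addresses.
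3. For each output digit, it takes the majority of the $m$ candidate bits $\beta_i$, which equals $\operatorname{sat}(\sum_i\beta_i-(m-1)/2)$.

This network reads the rows of the group exactly. Its depth is $O(L)$, and its size and depth are both $\widetilde O(g'+sg'/L+\sqrt{sg'})$. Apply Lemma 7 and sum over the groups as in (10). The total size is $\widetilde O(T_L(s,r;g_2))$, which proves (b). ∎
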